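\documentclass[aps,twocolumn]{revtex4}
\usepackage{amssymb,amsmath,times}

\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Approximating any continuous stationary process by a scalar Langevin equation with Gaussian colored noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Scalar Langevin equations with correlated Gaussian noise are used to model non-Markovian time series. We ask which processes they can describe when the noise covariance is a finite sum of exponentials and damped cosines.
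With additive noise, one exponential and two damped cosines, the stationary solutions approximate in law every real stationary process with continuous paths. The cosines may carry an arbitrarily small part of the noise variance. The drift is smooth, but no common bound is imposed on its size or slope.
The number two is sharp: with at most one cosine the statement fails, even for a state-dependent positive noise amplitude and any number of exponentials.
With finitely many cosines, every stationary functional of white noise with continuous paths can be approximated along the whole time axis.
It follows that, without further restrictions, no test based on a finite record of finite resolution has power beyond its level against any continuous stationary alternative.
The main step concerns Brownian ratchets rocked by odd harmonics. Up to a positive factor, their current can approximate any continuous, time-shift invariant function on a compact set of non-zero waveforms.
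\end{abstract}

\maketitle

\section{Introduction}
\label{sec_intro}

\noindent A fluctuating scalar signal $X(t)$ is often modeled by splitting its rate of change into a deterministic and a random part,
\begin{equation}\label{langevin}
\dot X=f(X)+g(X)\,\eta(t).
\end{equation}
If $\eta$ is Gaussian white noise, $f$ and $g$ can be read off from conditional moments of the data \cite{friedrich11}. Many measured signals are not Markovian, and the usual remedy is to give the Gaussian force a finite correlation time \cite{haenggi95}.

Lehle and Peinke \cite{lehle18} extended the moment method to Ornstein-Uhlenbeck (OU) noise with a short correlation time. They pointed out that this is only the simplest colored noise, and that the resulting moments resemble those found in turbulence. Willers and Kamps \cite{willers21} removed the restriction to short correlation times. Further estimators are given in \cite{pavliotis23,dieball26}, and the latter work names noise with several correlation times as a natural next step.

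These works take Eq.~(\ref{langevin}) as given and look for its coefficients. A prior question is what the equation says about the data at all. One would expect it to say a great deal. A first order equation in one variable cannot oscillate by itself, solutions driven by the same force never cross, and a centered stationary Gaussian force is symmetric under both time reversal and change of sign. If so, a good fit would be evidence for the model.

Here, we determine when this expectation fails. Let $\eta$ be centered, stationary and Gaussian, with a covariance that is a finite sum
\begin{equation}\label{covariance}
\av{\eta(\tau)\eta(0)}=\sum_j a_j\,e^{-|\tau|/\theta_j}\cos\omega_j\tau,
\end{equation}
where $a_j,\theta_j>0$ and $\omega_j\ge0$. A term with $\omega_j>0$ will be called an \emph{oscillator}. By an \emph{additive model with $n$ oscillators} we mean the following special case. The covariance consists of one pure exponential, with weight $a_0$, and $n$ oscillators. Furthermore $g\equiv1$, the drift $f$ is smooth with bounded derivative, and $f(x)+Mx$ is bounded for some $M>0$. Such a model has a unique stationary solution, which is mixing (Appendix~\ref{app_stationary}).

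Two stationary processes with continuous paths will be compared by
\begin{equation}\label{distance}
d_T(X,Z):=\inf\Big\langle\min\Big\{1,\sup_{0\le t\le T}|X(t)-Z(t)|\Big\}\Big\rangle ,
\end{equation}
where the infimum runs over all couplings. Convergence in $d_T$ for every $T$ is convergence in law. If only jointly stationary couplings are admitted, we write $\bar d_T$. This is a version of Ornstein's distance \cite{gray75,ornstein91}.

\begin{theorem}\label{thm_main}
Let $Z$ be any real stationary process with continuous paths, let $f_*$ be any smooth function, and let $T,L,\eps>0$. There is an additive model with two oscillators whose stationary solution satisfies $d_T(X,Z)<\eps$. It can be chosen such that
\begin{equation}\label{extra}
\sum_{j\ge1}a_j<\eps a_0,\qquad \sup_{|x|\le L}\Big|\int_0^x(f-f_*)\Big|<\eps .
\end{equation}
\end{theorem}

\noindent The process $Z$ may be irreversible, heavy-tailed, or a coordinate of a high-dimensional chaotic system. By Eq.~(\ref{extra}), the normalized noise autocorrelation is uniformly within $2\eps$ of that of OU noise. The potential is close to one that has been chosen without looking at $Z$.

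\begin{theorem}\label{thm_sharp}
Let $\alpha_1,\alpha_2$ be independent uniform phases. The process
\begin{equation}\label{quasi}
Z(t)=\cos(t+\alpha_1)+\cos(\sqrt2\,t+\alpha_2)
\end{equation}
is not a limit in law of stationary solutions of Eq.~(\ref{langevin}) with $f,g\in C^1$, $g>0$, any finite number of pure exponentials and at most one oscillator.
\end{theorem}

\noindent Two oscillators are thus necessary and sufficient for the solutions to be dense. More oscillators allow a statement that is not tied to a finite window.

\begin{theorem}\label{thm_forever}
In Theorem~\ref{thm_main}, suppose that $Z(t)=\Psi[O(t+\cdot)]$, where $O$ is a stationary OU process and $\Psi$ is a measurable functional of its whole path. Then there is an additive model with finitely many oscillators that satisfies Eq.~(\ref{extra}) and $\bar d_0(X,Z)<\eps$.
\end{theorem}

\noindent Since $O$ and its driving noise determine each other, these $Z$ are the stationary functionals of white noise. By Ornstein's isomorphism theorem they include, in law, all observables with continuous paths of Bernoulli flows, such as geodesic flows on compact surfaces of negative curvature \cite{ornstein91}. One fixed Langevin equation then follows $Z$ closely for all but a small fraction of the time.

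The closest earlier results known to us are the following. Viitasaari \cite{viitasaari16} showed that every continuous stationary process solves a linear Langevin equation with suitable noise. That noise is built from the process itself, and it is Gaussian only if the process is. Bickel and B\"uhlmann \cite{bickel96} found that the closure of the linear processes is unexpectedly large, and drew the consequences for testing. We ask their question for Eq.~(\ref{langevin}). Ornstein and Weiss \cite{ornstein91} approximated Bernoulli flows by semi-Markov processes in a sense like that of Theorem~\ref{thm_forever}.

Our construction uses the ratchet effect. It is well known that ratchet currents can be reversed by tuning parameters \cite{reimann02} or by mixing signals \cite{savelev04}. Cuesta, Quintero and Alvarez-Nodarse \cite{cuesta13} derived the functional form that time-shift invariance imposes on the current. Theorem~\ref{thm_ratchet} below is a converse for odd harmonics: up to normalization and a small error, nothing else constrains the current.

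We proceed as follows. Section~\ref{sec_noise} collects properties of the force. The ratchet current is introduced in Sec.~\ref{sec_current}, and its possible functional forms are determined in Sec.~\ref{sec_form}. In Sec.~\ref{sec_readout}, a ratchet is built into the drift so that $X$ follows a chosen function of the noise. Theorems~\ref{thm_main} and \ref{thm_forever} are deduced in Sec.~\ref{sec_approx}, and Theorem~\ref{thm_sharp} is proved in Sec.~\ref{sec_sharp}. Section~\ref{sec_data} gives the consequences for data analysis.

\section{Stochastic force}
\label{sec_noise}

\noindent A pure exponential in Eq.~(\ref{covariance}) is generated by a multiple of the stationary solution of $\theta\,d\eta_\theta=-\eta_\theta\,dt+dW$. This process has variance $1/(2\theta)$, and
\begin{equation}\label{white_limit}
\int_0^t\eta_\theta=W(t)-\theta[\eta_\theta(t)-\eta_\theta(0)]\;\to\;W(t)
\end{equation}
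as $\theta\to0$, uniformly on bounded intervals in probability.

An oscillator is generated by the real part of a \emph{complex OU process}, the stationary solution of
\begin{equation}\label{complex_ou}
dz=(-\gamma+i\nu)z\,dt+dB,\qquad\gamma>0,\ \nu\in\R .
\end{equation}
Here $B$ is a rotation invariant complex Wiener process of any positive intensity. The covariance of $\re z$ is $\frac12\av{|z|^2}e^{-\gamma|\tau|}\cos\nu\tau$. We use three standard properties. First, $z$ almost surely never vanishes. Second, $e^{i\Omega t}z(t)$ is a complex OU process with frequency $\nu+\Omega$. Third, if $\gamma\to0$ at fixed variance, then $z(t)-e^{i\nu t}z(0)\to0$, uniformly on bounded intervals in probability.

We realize $\eta$ as a sum of independent components of these two kinds and collect them in a vector $\vy$. As in \cite{lehle18}, a \emph{stationary solution} means a stationary version of the Markov process $(X,\vy)$. Every such solution obeys
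\begin{equation}\label{flux}
f(X)+g(X)\av{\eta|X}=0 ,
\end{equation}
see \cite{lehle18,dieball26}. Indeed, if $\psi$ is continuous with compact support, stationarity of its antiderivative along $X$ gives $\langle\psi(X)\dot X\rangle=0$.

\section{Ratchet current}
\label{sec_current}

\noindent Fix distinct positive odd integers $m_1,\dots,m_n$. For $z\in\C^n$ let
\begin{equation}
R_sz:=(e^{im_js}z_j)_j,\qquad F(z):=\re\sum_jz_j .
\end{equation}
Thus $z$ labels the periodic waveform $s\mapsto F(R_sz)$, and $R_s$ shifts it in time. Sets, functions and measures that are unchanged by all $R_s$ are called \emph{invariant}. We write $DA(z):=\p_sA(R_sz)|_{s=0}$.

Let $\phi$ be a force on $\T=\R/2\pi\mathbb Z$, and consider the particle
\begin{equation}\label{ratchet}
du=[\phi(u)+F(R_sz)]\,ds+\sqrt2\,dW .
\end{equation}
Put $b(u,z):=\phi(u)+F(z)$. In this section and the next, a prime denotes $\p_u$. An overbar denotes the average of a function $A(u,R_sz)$ over $(u,s)\in\T^2$. The following standard facts are proved in Appendix~\ref{app_cell}.

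\begin{lemma}\label{lem_cell}
For $\phi$ in the H\"older space $C^{1/4}(\T)$ there are unique functions $\chi(u,z)$, $\sigma(u,z)$ with $\overline\chi=\overline\sigma=0$ and invariant functions $v_\phi(z)$, $\tilde v_\phi(z)$ such that
\begin{subequations}\label{cell}
\begin{align}
D\chi+\chi''+b\,(1+\chi')&=v_\phi,\label{cell_a}\\
D\sigma-\sigma''+b\,(1+\sigma')&=\tilde v_\phi .\label{cell_b}
\end{align}
\end{subequations}
All four depend smoothly on $(\phi,z)$, where $\chi$ and $\sigma$ are regarded as elements of $C^2(\T)$. The functions $q:=1+\chi'$ and $\rho:=1+\sigma'$ are strictly positive.
\end{lemma}

\noindent By It\^o's formula, $u+\chi(u,R_sz)-v_\phi s$ is a martingale along Eq.~(\ref{ratchet}). Hence $v_\phi(z)$ is the long-time mean velocity, or \emph{current}.

With $r:=v_\phi-D\chi$ and $J:=\tilde v_\phi-D\sigma$, Eq.~(\ref{cell}) becomes a first order system in $u$,
\begin{equation}\label{system}
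\begin{aligned}
q'&=r-bq,&\qquad r'&=-Dq,\\
\rho'&=b\rho-J,&\qquad J'&=-D\rho .
\end{aligned}
\end{equation}

Let $\Lambda_\phi\beta$ denote the derivative of $v_\phi$ with respect to $\phi$ in the direction $\beta$, and let $\chi_1$ be the corresponding derivative of $\chi$. Then
\begin{equation}
D\chi_1+\chi_1''+b\chi_1'+\beta q=\Lambda_\phi\beta .
\end{equation}
We multiply by $\rho$ and average. After integration by parts, the first three terms give $\overline{J'\chi_1+J\chi_1'}=0$. Since $\overline\rho=1$,
\begin{equation}\label{response}
\Lambda_\phi\beta=\overline{\beta\rho q}.
\end{equation}

Finally, suppose that $\phi$ is odd. As all $m_j$ are odd, $R_\pi z=-z$. Therefore $-\chi(-u,R_\pi z)$ solves Eq.~(\ref{cell_a}) with right-hand side $-v_\phi$, and uniqueness yields
\begin{equation}\label{symmetry}
v_\phi\equiv0\qquad\text{for odd }\phi .
\end{equation}

\section{Functional form of the current}
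\label{sec_form}

\noindent We now perturb an odd force and show that the response can be anything. It is convenient to start from a very irregular force,
\begin{equation}\label{weierstrass}
\phi_0(u):=\sum_{k=1}^\infty2^{-k/2}\sin(2^ku).
\end{equation}
This series converges in $C^{1/4}(\T)$, and its sum is nowhere differentiable \cite{hardy16}. Consequently,
\begin{equation}\label{rough}
A\in C^1\ \text{ and }\ \phi_0A\in C^1\quad\Longrightarrow\quad A\equiv0,
\end{equation}
because otherwise $\phi_0$ would be a quotient of $C^1$ functions on some interval. The idea of separating terms by their roughness is borrowed from probabilistic proofs of H\"ormander's theorem \cite{norris86,hairer13}. Here the rough function varies in space rather than in time.

\begin{lemma}\label{lem_dense}
Let $K\subset\C^n\setminus\{0\}$ be compact and invariant. The functions $\Lambda_{\phi_0}\beta$, with $\beta\in C^\infty(\T)$ of zero mean, are uniformly dense in the continuous invariant functions on $K$.
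\end{lemma}

\pf Suppose not. By the Hahn--Banach theorem, some non-zero continuous linear functional annihilates them. Composed with the average over $R_s$, it is represented by an invariant signed measure $\mu\ne0$ on $K$. Write
\begin{equation}
[A](u):=\int_KA(u,z)\,\mu(dz).
\end{equation}
Invariance gives $[DA]=0$. By Eq.~(\ref{response}), $[\rho q]$ is orthogonal to every $\beta$ of zero mean, so it is constant.

By Lemma~\ref{lem_cell}, the functions $q,r,\rho,J$ and all their $z$-derivatives are $C^1$ in $u$, with jointly continuous derivatives. Set $N_+:=Jr+\rho\,Dq$ and $N_-:=Jr-q\,D\rho$. From Eq.~(\ref{system}) we obtain
\begin{subequations}
\begin{align}
(\rho q)'&=\rho r-Jq,\label{d_a}\\
(\rho r)'&=(\phi_0+F)\rho r-N_+,\label{d_b}\\
(Jq)'&=-(\phi_0+F)Jq+N_-,\label{d_c}\\
N_+'&=\rho\,Dr-r\,D\rho-2J\,Dq-\rho q\,DF,\\
N_-'&=q\,DJ-J\,Dq-2r\,D\rho-\rho q\,DF .
\end{align}
\end{subequations}
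The force $\phi_0$ has cancelled from the last two lines. Hence $N_\pm$ are $C^2$ in $u$.

Let $\cal P$ be the linear space of real polynomials $p$ on $\C^n=\R^{2n}$ for which
\begin{equation}\label{def_P}
[p\rho r]\equiv0\quad\text{and}\quad[pJq]\equiv0 .
\end{equation}
We show in three steps that $\cal P$ contains every polynomial.

(i) \emph{If $[p\rho q]$ is constant, then $p\in\cal P$.} By Eq.~(\ref{d_a}), $[p\rho r]$ and $[pJq]$ are the same function $A$. Subtracting Eq.~(\ref{d_c}) from Eq.~(\ref{d_b}) shows that $2\phi_0A$ is $C^1$, so $A\equiv0$ by Eq.~(\ref{rough}). In particular, $1\in\cal P$.

(ii) \emph{If $p\in\cal P$, then $Fp\in\cal P$.} Differentiating Eq.~(\ref{def_P}) gives
\begin{equation}\label{step_two}
[Fp\rho r]=[pN_+],\qquad[FpJq]=[pN_-].
\end{equation}
Both left-hand sides are therefore $C^2$. By Eq.~(\ref{d_b}),
\begin{equation}
\phi_0[Fp\rho r]=[Fp\rho r]'-[F^2p\rho r]+[FpN_+]
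\end{equation}
is $C^1$, and Eq.~(\ref{rough}) gives $[Fp\rho r]\equiv0$. In the same way, Eq.~(\ref{d_c}) gives $[FpJq]\equiv0$.

(iii) \emph{If $p\in\cal P$, then $Dp\in\cal P$.} By (ii) and Eq.~(\ref{step_two}), $[pN_\pm]\equiv0$. Since $N_+-N_-=D(\rho q)$, we get $[(Dp)\rho q]=-[p\,D(\rho q)]\equiv0$, and (i) applies.

The identity $(DA)p=D(Ap)-A\,Dp$ now shows, by induction on $k$, that $\cal P$ is stable under multiplication by
\begin{equation}
D^kF=\re\sum_j(im_j)^kz_j,\qquad k\ge0 .
\end{equation}
The numbers $\pm im_j$ are distinct, so these functions span all real linear forms (Vandermonde). Thus $\cal P$ contains every polynomial.

By the Weierstrass approximation theorem, $Jq$ vanishes for all $u$ and all $z$ in the support of $\mu$. As $q>0$, we have $J(\cdot,z)\equiv0$ there, which means $(\ln\rho)'=\phi_0+F(z)$. Integration over $\T$ gives $F(z)=0$. The support is invariant, so $D^kF(z)=0$ for all $k$, and hence $z=0$. This contradicts $0\notin K$. \done

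\begin{theorem}\label{thm_ratchet}
Let $K$ be as in Lemma~\ref{lem_dense}, let $G$ be continuous and invariant on $K$, and let $\eps>0$. There are a force $\phi\in C^\infty(\T)$ of zero mean and a number $\delta>0$ such that $|v_\phi/\delta-G|<\eps$ on $K$.
\end{theorem}

\pf Choose $\beta$ by Lemma~\ref{lem_dense} so that $\Lambda_{\phi_0}\beta$ is close to $G$. By Lemma~\ref{lem_cell}, this remains true if $\phi_0$ is replaced by a sufficiently long partial sum $\phi_1$ of Eq.~(\ref{weierstrass}). By Eq.~(\ref{symmetry}), $v_{\phi_1+\delta\beta}/\delta\to\Lambda_{\phi_1}\beta$ uniformly on $K$ as $\delta\to0$. \done

\section{Reading out the noise}
\label{sec_readout}

\noindent Next, we place a microscopic ratchet at every position $x$. It is designed to transport upwards if a given function $H$ of the waveform exceeds $x$, and downwards otherwise.

\begin{proposition}\label{prop_readout}
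Let $z(t)\in\C^n$ consist of independent complex OU processes, and let $H$ be bounded, continuous and invariant on $\C^n$. For all $T,L,\eps>0$ and smooth $f_*$, there is an additive model with $n$ oscillators that satisfies Eq.~(\ref{extra}) and $\bar d_T(X,H(z))<\eps$.
\end{proposition}

\pf We may enlarge $L$ so that $|H|\le L-1$. It suffices to obtain the bound $10\eps$ for $\eps<1/4$. Let $I:=[-1,T]$. The parameters are fixed in the order in which they appear.

\emph{1) Target dynamics.} Choose a shell $K=\{c\le|z|\le1/c\}$ that contains $z(I)$ with probability above $1-\eps$. Let $U^\pm$ solve
\begin{equation}
\dot U=\kappa\,[H(z(t))-U],\qquad U^\pm(-1)=\pm(L+1).
\end{equation}
The path $H(z(t))$ is continuous. We can therefore fix $\kappa\ge1$ so large that, with probability above $1-\eps$, both $U^\pm$ stay within $\eps$ of $H(z)$ on $[0,T]$. Note that
\begin{equation}\label{range}
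-(L-1)\le\pm U^\pm\le L+1\quad\text{on }I .
\end{equation}

\emph{2) Choice of the ratchets.} By Lemma~\ref{lem_dense}, there are smooth $\beta_1,\beta_2,\beta_3$ of zero mean whose responses $\Lambda_{\phi_0}\beta_i$ approximate $H$, $1$ and $\Lambda_{\phi_0}1$ on $K$ as closely as we wish. For $|x|\le L+2$ put
\begin{equation}
\beta(x,u):=\kappa\beta_1(u)-\kappa x\beta_2(u)+f_*(x)[1-\beta_3(u)].
\end{equation}
Outside this interval, continue the coefficients $x$ and $f_*(x)$ smoothly with compact support. As in the proof of Theorem~\ref{thm_ratchet}, choose a partial sum $\phi_1$ and then $\delta>0$, and set $\phi(x,u):=\phi_1(u)+\delta\beta(x,u)$. In this way the current $v(x,z)$ of the force $\phi(x,\cdot)$ can be made to satisfy
\begin{equation}\label{current_target}
\big|v(x,z)/\delta-\kappa[H(z)-x]\big|\le\eps
\end{equation}
for $|x|\le L+2$ and $z\in K$.

\emph{3) Averaging.} For a small length $h$ define
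\begin{equation}
f_h(x):=\delta^{-1}\phi(x,x/h),\qquad y(t):=R_{t/(\delta h)}z(t).
\end{equation}
The function $f_h$ is smooth and bounded, with bounded derivative. On $[-L,L]$, the difference $f_h-f_*$ is a finite sum of smooth functions of $x$ times zero-mean periodic functions of $x/h$. Integration by parts gives $\int_0^x(f_h-f_*)=O(h)$ there.

Let $W$ be a Wiener process independent of $z$, and let $Y^\pm$ solve
\begin{equation}\label{sde}
dY=\big[f_h(Y)+\delta^{-1}F(y(t))\big]dt+\sqrt{2h/\delta}\;dW
\end{equation}
with $Y^\pm(-1)=\pm(L+1)$. In the variables $u=Y/h$ and $s=t/(\delta h)$, this is Eq.~(\ref{ratchet}) with slowly varying $x$ and $z$. We average it by the usual corrector method \cite{blp78}.

Let $\chi(x,u,z)$ solve Eq.~(\ref{cell_a}) for the force $\phi(x,\cdot)$. It is $C^2$ by Lemma~\ref{lem_cell}. Stop when $|Y|$ reaches $L+2$ or $z$ leaves $K$, and apply It\^o's formula to $Y+h\chi(Y,Y/h,y(t))$. Its drift is
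\begin{equation}
\delta^{-1}\big[b(1+\p_u\chi)+\p_u^2\chi+D\chi\big]+O(h)=\delta^{-1}v+O(h).
\end{equation}
The $O(h)$ terms contain the $x$-derivatives of $\chi$ and the slow motion of $z$. The martingale part has quadratic variation $O(h)$. Since $v(x,y(t))=v(x,z(t))$, Doob's inequality gives, up to the stopping time,
\begin{equation}
Y(t)=Y(-1)+\int_{-1}^t\delta^{-1}v(Y,z)\,dt'+{\cal E}(t)
\end{equation}
with $\av{\sup_I{\cal E}^2}=O(h)$.

Fix $h$ so small that three things hold. With probability above $1-\eps$, $\sup|{\cal E}|\le\eps$ for both solutions. The function $f_h$ satisfies the second part of Eq.~(\ref{extra}). The frequencies $\nu_j+m_j/(\delta h)$ of the components of $y$ are positive.

By Eq.~(\ref{current_target}), the function $Q:=Y-U-{\cal E}$ obeys $|\dot Q+\kappa Q|\le\kappa|{\cal E}|+\eps$, with $Q(-1)=0$. Hence $|Y-U|\le\eps/\kappa+2\sup|{\cal E}|$. On the events selected so far this is at most $3\eps$. By Eq.~(\ref{range}) no stopping then occurs, and $|Y^\pm-U^\pm|\le3\eps$ on all of $I$.

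\emph{4) Colored noise.} Define
\begin{equation}
\eta(t):=\sqrt{2h/\delta}\;\eta_\theta(t)+\delta^{-1}F(y(t)).
\end{equation}
The components of $y$ are independent complex OU processes, so $\eta$ consists of one pure exponential and $n$ oscillators. Let $X^\pm$ solve $\dot X=f_h(X)+\eta$ with $X^\pm(-1)=\pm(L+1)$. By Eq.~(\ref{white_limit}) and Gronwall's inequality, $X^\pm\to Y^\pm$ uniformly on $I$ in probability as $\theta\to0$. In the same limit $a_0=h/(\delta\theta)\to\infty$, while the other $a_j$ stay fixed.

Fix $\theta$ so that the first part of Eq.~(\ref{extra}) holds and $|X^\pm-Y^\pm|\le\eps$ on $I$ with probability above $1-\eps$. Outside an event of probability $4\eps$, we now have
\begin{equation}\label{barriers}
\pm X^\pm>-L\ \text{ on }I,\quad|X^\pm-H(z)|\le5\eps\ \text{ on }[0,T].
\end{equation}

\emph{5) Confinement.} Let $\ell$ be smooth and non-decreasing, with $\ell=0$ on $[-L,L]$ and $\ell(x)=x$ for $|x|\ge L+1$. Put $f:=f_h-M\ell$. This completes an additive model that satisfies Eq.~(\ref{extra}). For its stationary solution $X$, Eq.~(\ref{flux}) gives $\av{|f(X)|}\le\av{|\eta|}$, and thus
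\begin{equation}
M\,\mathrm{Prob}\{|X|\ge L+1\}\le\av{|\eta|}+\sup|f_h| .
\end{equation}
Fix $M$ so that this probability is below $\eps$.

Suppose that $|X(-1)|<L+1$ and that Eq.~(\ref{barriers}) holds. Then $f\le f_h$ along $X^+$ and $f\ge f_h$ along $X^-$. The comparison principle gives $X^-\le X\le X^+$ on $I$. Hence $|X-H(z)|\le5\eps$ on $[0,T]$, outside an event of probability $5\eps$.

Finally, $H(z(t))=H(y(t))$ is a fixed function of the stationary process $(X,\vy)$. The coupling is therefore jointly stationary. \done

\section{Approximation of a given process}
\label{sec_approx}

\noindent Both $d_T$ and $\bar d_T$ obey the triangle inequality. To see this, glue two couplings so that they are conditionally independent given the common process, which preserves stationarity. Also $d_T\le\bar d_T$ and $\bar d_0\le\bar d_T$. By Proposition~\ref{prop_readout}, it only remains to approximate $Z$ by a process $H(z(t))$ with invariant $H$.

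\medskip\noindent\emph{Proof of Theorem~\ref{thm_main}.} Two oscillators can serve as a clock. By Appendix~\ref{app_periodic}, $Z$ is arbitrarily close in $d_T$ to a process $\zeta(\nu t+\alpha)$. Here $\zeta$ is a deterministic continuous function on $\T$, $\nu>0$, and $\alpha$ is a uniform phase.

Take $(m_1,m_2)=(1,3)$. Let $z_1,z_2$ have unit variance, damping $\gamma$, and frequencies $0$ and $\nu$. The product $w:=z_2(z_1^*)^3$ is invariant, where the star denotes complex conjugation. Therefore
\begin{equation}
H(z):=\min\{1,|w|/c\}\;\zeta(\arg w)
\end{equation}
is bounded, continuous and invariant. As $\gamma\to0$, $w(t)-e^{i\nu t}w(0)\to0$ uniformly on $[0,T]$ in probability. The value $w(0)$ is non-zero and has a uniform phase. For small $c$ and then small $\gamma$, the process $H(z)$ is thus arbitrarily close to $\zeta(\nu t+\alpha)$ in $d_T$. \done

\noindent\emph{Proof of Theorem~\ref{thm_forever}.} We may assume that $O$ has unit variance. The functional $\Psi$ can be approximated in probability by a bounded Lipschitz function $\Psi_1$ of finitely many values $O(t_1),\dots,O(t_l)$. It therefore suffices to treat
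\begin{equation}\label{cylinder}
Z(t)=\Psi_1[O(t+t_1),\dots,O(t+t_l)].
\end{equation}

Let $w_1,\dots,w_n$ be independent complex OU processes with a common damping $\gamma$, frequencies $\nu_j$ and $\av{|w_j|^2}=2c_j$, where $\sum c_j=1$. The spectral density $S_1$ of $O_1:=\re\sum w_j$ is the symmetrized measure $\sum c_j\delta_{\nu_j}$, convolved with a Lorentzian of width $\gamma$.

First take $\gamma$ small, and then take this measure weakly close to the spectral measure $S(\nu)d\nu$ of $O$. This makes $\|S_1-S\|_{L^1}$ as small as we wish. Filtering one white noise with $\sqrt{S}$ and with $\sqrt{S_1}$ gives a jointly stationary coupling \cite{gray75} with
\begin{equation}
\av{(O_1-O)^2}=\int\big(\sqrt{S_1}-\sqrt S\big)^2\le\|S_1-S\|_{L^1}.
\end{equation}
Moreover, $O_1(t+t_k)$ differs from $\re\sum_je^{i\nu_jt_k}w_j(t)$ by $2(1-e^{-\gamma|t_k|})$ in mean square. Hence the process in Eq.~(\ref{cylinder}) is arbitrarily close in $\bar d_0$ to $H_1(w(t))$, with $H_1$ bounded and Lipschitz.

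To make this function invariant, we add a reference phase. Let $z_0$ be an independent complex OU process with unit variance, frequency $0$ and damping $\gamma_0$. Put $P:=z_0/|z_0|$ and $m_j:=2j+1$ for $0\le j\le n$. If $B_j$ drives $w_j$, define
\begin{equation}
z_j(t):=\int_{-\infty}^te^{(-\gamma+i\nu_j)(t-s)}P(s)^{m_j}\,dB_j(s).
\end{equation}
The $B_j$ are rotation invariant. So, conditionally on $z_0$, the vector $(z_1,\dots,z_n)$ has the law of $w$. Thus $z_0,\dots,z_n$ are independent complex OU processes, jointly stationary with $w$.

The mean square of $P^{-m_j}z_j-w_j$ is a constant times
\begin{equation}
\int_{-\infty}^0e^{2\gamma s}\av{|P(s)^{m_j}-P(0)^{m_j}|^2}ds ,
\end{equation}
which tends to zero as $\gamma_0\to0$. The function
\begin{equation}
H(z):=\min\{1,|z_0|/c\}\;H_1\big[(P^{-m_j}z_j)_{j\ge1}\big]
\end{equation}
is bounded, continuous and invariant. For small $c$ and $\gamma_0$, $H(z)$ is arbitrarily close to $H_1(w)$ in $\bar d_0$. \done

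\section{Fewer than two oscillators}
\label{sec_sharp}

\noindent We return to general $f,g\in C^1$ with $g>0$. Let $X$ and $\tilde X$ solve Eq.~(\ref{langevin}) with forces $\eta$ and $\tilde\eta$. Their difference obeys $\dot\Delta=k(t)\Delta+g(\tilde X)(\eta-\tilde\eta)$ with a continuous function $k$, so that
\begin{equation}\label{difference}
\operatorname{sign}\frac{d}{dt}\Big(\Delta\,e^{-\int_0^tk}\Big)=\operatorname{sign}(\eta-\tilde\eta).
\end{equation}

\noindent\emph{Proof of Theorem~\ref{thm_sharp}.} Suppose that stationary solutions $X_N$ converge in law to the process in Eq.~(\ref{quasi}). Let $\omega_N$ be the frequency of the oscillator, with $\omega_N=0$ if there is none. Along a subsequence, either (a) $\omega_N\to0$ or (b) $\inf\omega_N>0$. In case (a), let $\mathbf w$ consist of the real OU components of $\vy$. In case (b), let $\mathbf w:=\vy$.

We first show that $X_N$ is almost a function of $\mathbf w$. Draw two stationary initial states that share $\mathbf w(0)$ and are conditionally independent given it. For $t\ge0$, drive both with the same Wiener processes. This gives solutions $X_N$ and $\tilde X_N$ with the same law.

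In case (b), the two forces coincide. In case (a), they differ by a damped cosine, which changes sign at most once on $[0,\pi/\omega_N)$. By Eq.~(\ref{difference}), for each $T$ and all large $N$, the difference $X_N-\tilde X_N$ changes sign at most twice on $[0,T]$.

The pairs $(X_N,\tilde X_N)$ are tight. Let $(Z,\tilde Z)$ be any limit point. Taking strictly alternating signs at four times in $[0,T]$ is an open condition on a path. Hence $Z-\tilde Z$ almost surely changes sign at most twice on $[0,\infty)$. But $Z-\tilde Z$ is a trigonometric polynomial of zero mean, which changes sign infinitely often unless it vanishes. Thus $Z=\tilde Z$, and $X_N(0)-\tilde X_N(0)\to0$ in probability.

Let $\psi$ be bounded and continuous with $\psi(x)=x$ on $[-2,2]$, and put $G_N(\mathbf w):=\av{\psi(X_N)|\mathbf w}$. At time zero,
\begin{equation}
\av{[\psi(X_N)-G_N(\mathbf w)]^2}=\tfrac12\big\langle[\psi(X_N)-\psi(\tilde X_N)]^2\big\rangle ,
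\end{equation}
which tends to zero. By stationarity, the functions $A_N(\tau):=\av{G_N(\mathbf w(\tau))G_N(\mathbf w(0))}$ therefore converge locally uniformly to
\begin{equation}
A(\tau)=\tfrac12(\cos\tau+\cos\sqrt2\,\tau).
\end{equation}

In case (a), set $\tau_N:=1$. In case (b), let $\tau_N$ be the first multiple of $2\pi/\omega_N$ that is at least $1$. Along a subsequence, $\tau_N\to\tau\in[1,\infty)$. Over the time $\tau_N$, the transition operator of $\mathbf w$ is that of independent real OU processes. It is self-adjoint with spectrum in $[0,1]$. Hence $A_N(j\tau_N)$ is non-increasing in $j=0,1,2,\dots$, and so is $A(j\tau)$.

However, $A(\tau)<1$ because $\sqrt2$ is irrational, whereas $\limsup_jA(j\tau)=1$ by the recurrence of rotations of the torus. This is a contradiction. \done

For pure OU noise, the model of Ref.~\cite{lehle18}, there is also an explicit restriction. It resembles Daley's result for monotone Markov chains \cite{daley68}, although $X$ is not Markovian.

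\begin{proposition}\label{prop_monotone}
Let $\eta$ be a single real OU process, with any correlation time. If $\psi_1,\psi_2$ are continuous and non-decreasing with $\av{\psi_i(X)^2}<\infty$, then $\av{\psi_1(X(0))\,\psi_2(X(\tau))}$ is non-increasing in $\tau\ge0$.
\end{proposition}

\pf By approximation, we may assume that $\psi_2$ is bounded and that $\psi_1$ has a continuous derivative of compact support. Write the correlation as $\av{\psi_1(X(-\tau))\psi_2(X(0))}$. By stationarity and Eq.~(\ref{flux}), its derivative equals
\begin{equation}
-\Big\langle(\psi_1'g)(X(0))\;\mathrm{Cov}\big[\eta(0),\psi_2(X(\tau))\,\big|\,X(0)\big]\Big\rangle .
\end{equation}
Take a second solution with the same $X(0)$ and the same Wiener process, and with $\tilde\eta(0)$ a conditionally independent copy of $\eta(0)$. The covariance is half the conditional mean of
\begin{equation}
[\eta(0)-\tilde\eta(0)]\,[\psi_2(X(\tau))-\psi_2(\tilde X(\tau))].
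\end{equation}
The difference $\eta-\tilde\eta$ keeps its initial sign, so this product is non-negative by Eq.~(\ref{difference}). \done

\section{Consequences for data analysis}
\label{sec_data}

\noindent By a \emph{record of finite resolution} we mean finitely many samples, taken at fixed times and treated in one of two ways. Either they are sorted into bins whose edges are not atoms of $Z(0)$, or independent measurement noise with a joint density is added.

Let $X_N\to Z$ be a sequence provided by Theorem~\ref{thm_main}. The records of $X_N$ then converge to that of $Z$ in total variation. For bins, this follows from the convergence of the cell probabilities. For measurement noise, it follows from the continuity of translations in $L^1$.

Consequently, a test that rejects every additive model with two oscillators with probability at most $\alpha$ also rejects $Z$ with probability at most $\alpha$. This holds for every continuous stationary $Z$ and every record length. Furthermore, $f_*$ is arbitrary in Theorem~\ref{thm_main}. Models with potentials close to any two given smooth ones on $[-L,L]$ can therefore produce almost identically distributed records. No estimator of the potential is uniformly accurate over this class.

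None of this affects estimation under a known bound on $|f'|$, because the approximating drifts must in general become steep. Suppose that $g\equiv1$, that $\sup_N\sup_x|f_N'|<\infty$, and that $X_N\to Z$ in law with $Z$ bounded. Along a subsequence, $f_N-f_N(0)$ converges locally uniformly to a Lipschitz function $f$. Then
\begin{equation}
Z(t)-Z(0)-\int_0^tf(Z)
\end{equation}
is the limit in law of the Gaussian variables $tf_N(0)+\int_0^t\eta_N$. It is Gaussian and bounded, so it equals $ct$ with $c=\lim f_N(0)$. Thus $\dot Z=f(Z)+c$. The paths of $Z$ are monotone and, by stationarity, constant.

\section{Conclusions}

\noindent Among noise covariances of the form of Eq.~(\ref{covariance}), the scalar Langevin equation becomes universal exactly when two oscillators are admitted. Its stationary solutions are then dense among all stationary processes with continuous paths. With finitely many oscillators, functionals of white noise are approximated along the whole time axis.

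The empirical content of a colored-noise model therefore lies in the restrictions placed on the noise spectrum and on the regularity of the drift. The OU model of Lehle and Peinke has such content: by Proposition~\ref{prop_monotone}, any rise of the autocorrelation function excludes it. The bare hypothesis of a smooth drift and Gaussian colored noise has none at finite resolution.

The construction uses fine ripples in the potential and narrow spectral lines at high frequency. Since Lemma~\ref{lem_dense} is proved by duality, it gives no bound on how fine the ripples must be for a given accuracy. Finding such a bound remains open.

\appendix

\section{Proof of Lemma~\ref{lem_cell}}
\label{app_cell}

\noindent Fix $z$ and regard $b=\phi(u)+F(R_sz)$ as a function on $\T^2$. Let $E_0$ be the parabolic H\"older space $C^{1/4,1/8}(\T^2)$, and let $E_2$ consist of the functions of zero mean in $C^{2+1/4,1+1/8}(\T^2)$. Consider the map $E_2\times\R\to E_0$ given by
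\begin{equation}
(\chi,v)\mapsto\p_s\chi+\p_u^2\chi+b\,\p_u\chi-v .
\end{equation}
For $b=0$ it is an isomorphism, by Fourier series and Schauder regularity \cite{krylov96}. The term $b\,\p_u\chi$ is compact, so the map has Fredholm index zero.

Let $(\chi,v)$ lie in its kernel. Evaluation at a maximum and at a minimum of $\chi$ gives $v=0$. The strong maximum principle and periodicity then make $\chi$ constant, hence zero. The map is therefore an isomorphism. It is affine in $b\in E_0$, so its inverse depends smoothly on $b$.

Applying the inverse to $-b$ gives a solution $\chi(u,s;z)$, $v(z)$. By uniqueness, $\chi(u,s;z)=\chi(u,0;R_sz)$ and $v(R_sz)=v(z)$. Thus $\chi(u,z):=\chi(u,0;z)$ solves Eq.~(\ref{cell_a}). Equation~(\ref{cell_b}) takes the same form after $s\to-s$ and $b\to-b$.

By Eq.~(\ref{system}), $\rho(u,R_sz)$ is a periodic solution of the Fokker--Planck equation $\p_s\rho=\p_u(\p_u\rho-b\rho)$, with mean one in $u$. The propagator $\Pi$ over one period conserves mass and has a strictly positive kernel \cite{aronson68}. If $\rho$ changed sign, we would have $|\rho|=|\Pi\rho|<\Pi|\rho|$ everywhere, contrary to the conservation of mass. Hence $\rho\ge0$, and then $\rho=\Pi\rho>0$. The same argument applies to $q$ after $s\to-s$ and $b\to-b$.

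\section{Stationary solution of an additive model}
\label{app_stationary}

\noindent The process $(X,\vy)$ solves an equation with Lipschitz coefficients. Since $f(x)+Mx$ is bounded, variation of constants shows that its second moments stay bounded in time. An invariant probability measure exists by the Krylov--Bogolyubov theorem.

For uniqueness, replace the real OU component of $\vy$ by the velocity $V=f(X)+\eta$. This is a smooth change of coordinates. Now $dX=V\,dt$. The remaining coordinates have a constant invertible noise matrix and a smooth drift of linear growth, because $f'$ is bounded.

By Girsanov's theorem under the linear growth condition \cite[Cor.~3.5.16]{karatzas91}, removing this drift replaces the law on $[0,t]$ by an equivalent one. Without the drift, the state at any time $t>0$ is a non-degenerate Gaussian vector. All transition probabilities are thus equivalent to Lebesgue measure. By Doob's theorem \cite[Thm.~4.2.1]{daprato96}, the invariant measure is unique and mixing.

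\section{Periodic approximation}
\label{app_periodic}

\noindent The density of periodic processes is classical \cite{parthasarathy61}. We include the argument for continuous paths. Take $S>T$ and independent copies $Z_1,\dots,Z_N$ of $Z$ on $[0,S]$. Join them cyclically by linear pieces of unit duration. This gives a continuous function of period $N(S+1)$.

A window of length $T$ with a uniform starting point lies within one of the copies with probability $(S-T)/(S+1)$. Given the copies and this event, its law is
\begin{equation}
\frac1N\sum_{k=1}^N\frac1{S-T}\int_0^{S-T}\delta_{Z_k(t+\cdot)}\,dt .
\end{equation}
Apply the strong law of large numbers to a countable convergence-determining family of bounded continuous functions on $C[0,T]$. It shows that this law almost surely converges weakly to that of $Z$ as $N\to\infty$.

Choose $S$ large, then one such realization of the copies, and then $N$ large. The resulting function, with a uniform time shift, is arbitrarily close to $Z$ in $d_T$. It has the form $\zeta(\nu t+\alpha)$ with $\nu=2\pi/[N(S+1)]$.

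\end{document}
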